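# How Wide Must the Tuning Model Be? Uncomputable Proxy Widths for μP Upscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Model upscaling initializes a wide network by copying the neurons of a trained checkpoint and adding Gaussian noise. Its hyperparameters are tuned by rehearsing the procedure on a narrow model. We ask how wide that model must be to reproduce the real loss curves, given only that the checkpoint is scaled as μP prescribes. For tanh networks with two hidden layers, a width independent of the checkpoint always suffices. Without noise, a polynomial width suffices at each fixed horizon. Our main result is that with noise the necessary width has **no computable upper bound**. This already holds for three steps of SGD. If the horizon may grow, it holds for two runs on one data stream, and it also holds at a fixed accuracy. The proof shows that upscaled training measures traces of loss Hessians, that these Hessians can encode any strategy for a nonlocal game, and that every proxy must then contain a comparable strategy. The theorem MIP\* = RE completes the argument.

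## 1 Introduction

Large networks are too expensive to tune directly, so hyperparameters are chosen on small ones. Ma et al. (2026) bring this practice to *upscaling*. They duplicate every neuron of a checkpoint $k$ times, add noise scaled like a μP initialization, and resume training under μP. The noise level and learning rate are selected by running the same procedure on a model of much smaller width $n_0$.

Their justification is an infinite-width limit. It compares models trained from Gaussian initialization in the same way, for a number of steps independent of width. A released checkpoint need not come with such a narrow sibling, and it may have been trained for far longer than this limit allows. What one can check is its scale: bounded spectral norm and signals with coordinates of order one. Does every such checkpoint have a narrow model on which its upscaling can be rehearsed? If so, how large must $n_0$ be?

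> A sufficient width $n_0$ exists and does not depend on the width of the checkpoint. Once noise is injected, no algorithm can compute an upper bound on it.

Section 2 states this precisely and shows that the noise is responsible. The proof has three parts.

Our **first contribution** (Section 3) is that upscaled loss curves near a critical point determine normalized traces of powers of the Hessian, with errors uniform in width. This rests on a feature of the scaling of Ma et al.: their noise is isotropic in exactly the metric in which μP performs gradient descent.

Our **second contribution** (Section 4) is a family of checkpoints whose Hessians, as the labels vary, realize an arbitrary tuple of projections.

Our **third contribution** (Section 5) combines the two to extract a game strategy from any proxy. We then use unstable SGD steps to magnify small discrepancies, so that a fixed accuracy is enough.

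Earlier work, and the ideas we borrow from it, are discussed in Appendix A.

**Notation.** For $v,w\in\mathbb R^n$ we use the normalized quantities
$$\langle v,w\rangle=\tfrac1n v^\top w,\qquad \|v\|_p^p=\tfrac1n\sum_i|v_i|^p,\qquad \|v\|_\psi=\inf\Big\{M:\tfrac1n\sum_i e^{v_i^2/M^2}\le2\Big\}.$$
Thus $\|v\|_2\le\|v\|_\psi$ and $\|v\|_p\le C\sqrt p\,\|v\|_\psi$. For $U\in\mathbb R^{n\times d}$, these norms are applied to the vector of row lengths. The entrywise product is $\odot$. Constants, including those in $O(\cdot)$, never depend on a width and are computable from the other parameters in the statement.

## 2 Narrow proxies of a wide checkpoint

### 2.1 Set-up

Let $\phi=\tanh$. A network of width $n$ is $\theta=(U,W,a)\in\mathbb R^{n\times d}\times\mathbb R^{n\times n}\times\mathbb R^n$. Its forward and backward passes at input $x$ are
$$z=\phi(Ux),\quad h=Wz,\quad f_x(\theta)=\langle a,\phi(h)\rangle,\qquad g=a\odot\phi'(h),\quad q=W^\top g .$$
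Gradients, Hessians and the norm $\|\delta\|$ on parameter space refer to the inner product
$$\langle\delta,\delta'\rangle=\tfrac1n\operatorname{tr}(\delta_U^\top\delta'_U)+\operatorname{tr}(\delta_W^\top\delta_W')+\tfrac1n\delta_a^\top\delta_a'. \tag{1}$$
Then
$$\nabla f_x=\big((q\odot\phi'(Ux))x^\top,\ gz^\top/n,\ \phi(h)\big),$$
and SGD under μP is $\theta\mapsto\theta-\gamma\nabla L(\theta)$.

A *batch* $B$ is a finite nonempty list of examples $(x,y)$ with $|x|,|y|\le1$. Its loss $L_B$ is the average of $\frac12(f_x-y)^2$.

Fix integers $d,k,\Gamma\ge1$, $M\ge2$ and $M'\ge4M$. A *run* of horizon $T$ consists of a noise level $\sigma\in[0,1]$, batches $B_0,\dots,B_T$, and learning rates $\gamma_t\in[0,\Gamma]$. It applies the upscaling algorithm of Ma et al. to $\theta$. With $N=kn$,
$$\theta^\uparrow=\big(U\otimes\mathbf 1_k,\ k^{-1}W\otimes\mathbf 1_k\mathbf 1_k^\top,\ a\otimes\mathbf 1_k\big),\qquad \theta_0=\theta^\uparrow+\sigma\zeta,\qquad\theta_{t+1}=\theta_t-\gamma_t\nabla L_{B_t}(\theta_t).$$
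The entries of $\zeta$ are independent centered Gaussians, of variance $1$ in $\zeta_U,\zeta_a$ and $1/N$ in $\zeta_W$. Equivalently, $\zeta$ has covariance $I/N$ with respect to (1). The *loss curve* is $\ell_t=L_{B_t}(\theta_t)$ for $0\le t\le T$.

A *sweep* $\mathcal E$ is a set of runs. Its *size* $J$ is the total number of examples in all of its batches, counted with multiplicity.

**Definition 2.1 (μP scale).** A network is *$M$-regular* on a set of inputs if $\|W\|_{\rm op}\le M$, $\|a\|_\psi\le M$, and $\|q\|_\psi\le M$ at each of those inputs. It is an *$M$-checkpoint* if it is $M$-regular on the unit ball and $\|U\|_2\le M$.

Widening duplicates $z,h,g,q$ and preserves $\|W\|_{\rm op}$, so it preserves regularity.

**Definition 2.2 (Proxy).** A network $\theta'$ is an *$\varepsilon$-proxy* of $\theta$ on $\mathcal E$ if it is $M'$-regular on the inputs of $\mathcal E$ and, for each run, the two noises can be coupled so that
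$$\mathbb P\big(\max_t|\ell_t-\ell_t'|>\varepsilon\big)\le\varepsilon .$$
Let $n_*(\mathcal E,\varepsilon)$ be the least $n_0$ such that every $M$-checkpoint, of any width, has an $\varepsilon$-proxy on $\mathcal E$ of width at most $n_0$.

The proxy may depend arbitrarily on both the checkpoint and the sweep.

### 2.2 Warm-up: existence, and the case of zero noise

The following two baselines are proved in Appendix B.

**Proposition 2.3 (Proxies exist).** *If $\mathcal E$ is the set of all runs of horizon at most $T$, then $n_*(\mathcal E,\varepsilon)<\infty$ for every $\varepsilon>0$.*

**Proposition 2.4 (Zero noise).** *If $\mathcal E$ is finite and all its runs have $\sigma=0$ and horizon at most $T$, then $n_*(\mathcal E,\varepsilon)\le(2J/\varepsilon)^C$ for $\varepsilon\le1$. The exponent $C$ is computable from $T,M,\Gamma$.*

### 2.3 Main result

**Theorem 2.5 (Uncomputable proxy width).**

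*(a) No computable function $F$ satisfies $n_*(\mathcal E,\varepsilon)\le F(J,\lceil1/\varepsilon\rceil)$ for all $\varepsilon>0$ and all finite sweeps of horizon $3$.*

*(b) The same holds for sweeps of arbitrary horizon that consist of two runs with the same batches, each at a constant learning rate.*

*(c) If $\Gamma\ge300M'^2$, there is $\varepsilon_0>0$, depending only on $M'$, such that no computable $F$ satisfies $n_*(\mathcal E,\varepsilon_0)\le F(J)$ for all finite sweeps.*

Inputs on the first coordinate axis see and update only the first column of $U$. It therefore suffices to prove the theorem for $d=1$. We assume this in Sections 3–5 and write $u$ for $U$.

## 3 Upscaled training measures the Hessian

Let $G_B$ and $H_B$ be the gradient and Hessian of $L_B$ at $\theta^\uparrow$, and let $\tau=N^{-1}\operatorname{tr}$. The Hessian acts on a space of dimension $N^2+2N$, so $\tau$ is not a probability trace. For self-adjoint $A$, isotropy gives
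$$\mathbb E\langle\zeta,A\zeta\rangle=\tau(A),\qquad\operatorname{Var}\langle\zeta,A\zeta\rangle=2\tau(A^2)/N. \tag{2}$$

The noise is large in the norm of (1), so we also use
$$|\delta|=\|\delta_u\|_2+\|\delta_W\|_{\rm op}+\|\delta_a\|_2,$$
for which $\mathbb E|\zeta|\le4$. Let $|\delta|_*$ be the same expression with the nuclear norm of $\delta_W$. Then $|\delta|\le|\delta|_*$ and $|\langle\delta,\delta'\rangle|\le|\delta|_*|\delta'|$.

**Lemma 3.1 (Local estimates).** *Let $\theta$ be $M'$-regular on the inputs of $B_0,\dots,B_T$.*

*(i) For each integer $p\ge1$, $\tau(|H_{B_t}|^p)\le C_p$.*

*(ii) Let $\Psi$ be $L_{B_t}$, or $f_x$ for one of these inputs. For $|\rho|\le1$, with $C$ depending only on $M'$,*
$$|\nabla \Psi(\theta^\uparrow+\rho)|_*\le C,\qquad|\nabla \Psi(\theta^\uparrow+\rho)-\nabla \Psi(\theta^\uparrow)|_*\le C|\rho|^{1/2}.$$

*(iii) Suppose all learning rates equal $\gamma\le1$, and $\|G_{B_t}\|\le\sigma^2$ for all $t$. Put $\xi_t=(I-\gamma H_{B_{t-1}})\cdots(I-\gamma H_{B_0})\zeta$. With probability at least $0.999$, for all $t\le T$,*
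$$\Big|\ell_t-L_{B_t}(\theta^\uparrow)-\tfrac{\sigma^2}2\langle\xi_t,H_{B_t}\xi_t\rangle\Big|\le C\sigma^{5/2},$$
*where $C$ depends on $M'$, $T$ and the batch sizes.*

The proof is in Appendix C. Call a sequence of batches *blocked* if it is a concatenation of blocks of the form $B,B,B,B$. Primes will denote quantities of the proxy, so $\tau'=\operatorname{tr}/N'$.

**Proposition 3.2 (Proxies share Hessian moments).** *From a rational $\eta\in(0,1)$ and the size of a blocked sequence, one can compute positive rationals $\sigma,\gamma,\tilde\gamma,\varepsilon\le\eta$ and an integer $n_1$ with the following property.*

*Let $\theta$ be an $M$-checkpoint of width at least $n_1$ with $G_B=0$ for every batch of the sequence. Let $\theta'$ be an $\varepsilon$-proxy on the two runs whose (noise, learning rate) pairs are $(0,\tilde\gamma)$ and $(\sigma,\gamma)$. Then, for every batch,*
$$|\tau'(H_B'^{\,p})-\tau(H_B^p)|\le\eta,\qquad p=2,3,4.$$

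*Proof.* Consider a block with batch $B$ that starts at time $t$.

In the noiseless run, $\theta^\uparrow$ never moves. By Lemma 3.1(ii), the proxy moves by $O(\tilde\gamma)$ in total, and
$$\ell'_t-\ell'_{t+1}=\tilde\gamma\|G_B'\|^2+O(\tilde\gamma^{3/2}).$$
Hence $\|G'_B\|^2\le C\tilde\gamma^{1/2}+2\varepsilon/\tilde\gamma$. We will make this at most $\sigma^4$, so that Lemma 3.1(iii) applies to both networks.

In the noisy run, let $\Delta^j\ell_t$ be the $j$-th forward difference, for $j=1,2,3$. Since $(I-\gamma H)^2-I=-2\gamma H(I-\gamma H/2)$, the lemma gives
$$\frac{2\,\Delta^j\ell_t}{\sigma^2(-2\gamma)^j}=Q+O(\sigma^{1/2}\gamma^{-3}),\qquad Q=\big\langle\xi_t,H_B^{j+1}(I-\gamma H_B/2)^j\xi_t\big\rangle .$$
By (2), Lemma 3.1(i) and Hölder's inequality for traces,
$$\mathbb EQ=\tau(H_B^{j+1})+O(\gamma),\qquad \operatorname{Var}Q\le C/N.$$
The same statements hold for $Q'$.

Take $\varepsilon\le0.001$. Combine the two expansions, the coupling, and Chebyshev's inequality for $Q$. With probability at least $0.996$,
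$$|Q'-\mathbb EQ|\le C(\sigma^{1/2}+\varepsilon\sigma^{-2})\gamma^{-3}+Cn_1^{-1/2}. \tag{3}$$
Choose $\gamma$, then $\sigma$, then $\tilde\gamma$, then $\varepsilon$ and $n_1$, so that the $O(\gamma)$ terms are at most $\eta/4$, the gradient condition holds, and the right side of (3) is at most $\eta/8$.

The proxy may be narrow, so $Q'$ need not concentrate a priori. However, $X=Q'-\mathbb EQ$ is a Gaussian polynomial of degree at most two. Hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(|X|\ge\tfrac12(\mathbb EX^2)^{1/2}\big)\ge1/144>0.004.$$
With (3), this forces $(\mathbb EX^2)^{1/2}\le\eta/4$. Thus $|\mathbb EQ'-\mathbb EQ|\le\eta/4$, and the claim follows. ∎

## 4 Checkpoints with prescribed Hessians

Write $\dot h=\delta_Wz+xW(\phi'(ux)\odot\delta_u)$ for the derivative of $h$ in the direction $\delta$. Differentiating twice gives
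$$\begin{aligned}\langle\delta,\nabla^2f_x\,\delta\rangle={}&x^2\langle q\odot\phi''(ux),\delta_u^{2}\rangle+2x\langle\delta_W^\top g,\phi'(ux)\odot\delta_u\rangle\\&+\langle a\odot\phi''(h),\dot h^{2}\rangle+2\langle\delta_a,\phi'(h)\odot\dot h\rangle,\end{aligned}\tag{4}$$
with entrywise squares. We will choose residuals that cancel the gradient and all of (4) except one term quadratic in $W$.

Fix $m\ge2$, and let $w_p=\frac12+\frac p{2m}$ for $p=1,\dots,m$. Abbreviate $s=\phi(x)$, $s'=\phi'(x)=1-s^2$ and $s''=\phi''(x)=-2ss'$.

**Lemma 4.1.** *The following $7m$ functions of $x$ are linearly independent on $[\frac12,1]$:*
$$\begin{gathered}x^2s'^2\phi''(sw_p),\quad x^2s''\phi'(sw_p),\quad xss'\phi''(sw_p),\quad xs'\phi'(sw_p),\\ s^2\phi''(sw_p),\quad s\phi'(sw_p),\quad\phi(sw_p).\end{gathered}\tag{5}$$

*Proof.* A linear relation has the form $x^2A_2(s)+xA_1(s)+A_0(s)=0$, with each $A_i$ meromorphic on $\mathbb C$. It extends to all complex $x$ outside a closed countable set. Replacing $x$ by $x+i\pi l$, for $l\in\mathbb Z$, leaves $s$ unchanged. Hence $A_2=A_1=A_0=0$.

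At $s=i\pi/(2w_p)$, only the terms with index $p$ have a pole, because $w_{p'}/w_p$ is an odd integer only for $p'=p$. The factors $s,s',s''$ are nonzero there. The poles of $\phi'',\phi',\phi$ have orders $3,2,1$, so within each $A_i$ the terms with index $p$ have poles of distinct orders. All coefficients therefore vanish. ∎

**Proposition 4.2 (Realizing projections).** *For each $m\ge2$ there are inputs $x_1,\dots,x_{7m}$, batches $B^1,\dots,B^m$ on these inputs, and a rational $c\in(0,1]$ computable from $m$, with the following property.*

*For any orthogonal projections $P_1,\dots,P_m\in\mathbb R^{D\times D}$, there is a $2$-checkpoint of width $2mD$ with all $f_{x_j}\in[\frac15,\frac23]$ and*
$$G_{B^i}=0,\qquad H_{B^i}=c\,\iota P_i\iota^*+R_i .$$
*Here $\iota$ is an isometry of $\mathbb R^D$ into parameter space, $\operatorname{rank}R_i\le7m+1$, and $\|R_i\|_{\rm op}\le C$.*

*Proof.* Let $n=2mD$. Split the second hidden layer into $m$ groups of size $2D$, and let $E_p$ be the coordinate projection onto group $p$. Let $w\in\mathbb R^n$ equal $w_p$ on group $p$. Choose $O\in\mathbb R^{n\times D}$ with orthonormal columns orthogonal to $\mathbf 1$, and put $O'=2^{-1/2}\binom{I_D}{-I_D}$. Define
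$$u=a=\mathbf 1,\qquad W=\frac{w\mathbf 1^\top}n+V,\qquad V=\frac1{\sqrt m}\begin{pmatrix}O'P_1\\ \vdots\\ O'P_m\end{pmatrix}O^\top .$$
Then $V\mathbf 1=0$, $V^\top E_p\mathbf 1=0$ and $\|V\|_{\rm op}\le1$. Consequently
$$z=s\mathbf 1,\qquad h=sw,\qquad q=\langle w,g\rangle\mathbf 1,\qquad f_x=\tfrac1m\sum_p\phi(sw_p).$$
This is a $2$-checkpoint. Its output does not depend on the projections and lies in $[\frac15,\frac23]$ for $x\in[\frac12,1]$. Moreover,
$$W^\top E_pW=\tfrac1m\big(OP_pO^\top+w_p^2\,\mathbf 1\mathbf 1^\top/n\big). \tag{6}$$
The widened network has the same form, with $O$ and $O'$ tensored with $\mathbf 1_k/\sqrt k$. So these formulas also hold for it.

Substitute them into $\nabla f_x$ and (4). Both become linear combinations of the functions (5), with coefficients independent of $x$. The function $x^2s'^2\phi''(sw_p)$ does not occur in the gradient. Its coefficient in (4) is $\langle\delta_u,W^\top E_pW\delta_u\rangle$.

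By Lemma 4.1, a search finds rational points $x_1,\dots,x_{7m}\in[\frac12,1]$ at which the evaluation matrix of (5) is invertible. Solve for residuals $r^i_j$ such that $\frac1{7m}\sum_jr^i_j\chi(x_j)$ equals $mc$ for $\chi=x^2s'^2\phi''(sw_i)$ and equals $0$ for every other function $\chi$ in (5). A computable bound on the inverse matrix gives a rational $c\in(0,1]$ for which all $|r^i_j|\le\frac13$.

Give $B^i$ the labels $f_{x_j}-r^i_j\in[-1,1]$. Then $G_{B^i}=0$. The Hessian is the sum of $mc\,W^\top E_iW$, acting on $\delta_u$, and the average of the $7m$ bounded rank-one operators $\nabla f_{x_j}\otimes\nabla f_{x_j}$. Now apply (6). ∎

## 5 Uncomputability of the proxy width

### 5.1 From proxies to strategies

A *game* consists of finite sets $\mathcal Q$ and $\mathcal A$, a rational distribution $\pi$ on $\mathcal Q^2$, and a predicate $\mathrm{win}(v,v',o,o')\in\{0,1\}$. A *strategy* of dimension $D$ is a family of $D\times D$ orthogonal projections $P_{v,o}$ with $\sum_{o\in\mathcal A}P_{v,o}=I$ for every $v\in\mathcal Q$. Its *value* is
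$$\sum_{v,v',o,o'}\pi(v,v')\,\mathrm{win}(v,v',o,o')\,\operatorname{tr}(P_{v,o}P_{v',o'})/D .$$
We use MIP\* = RE in its synchronous form.

**Theorem 5.1** (Ji et al., 2020; see Bowen, Chapman and Vidick, 2025, Theorem 1.1). *There is an algorithm mapping each Turing machine to a game with the following property. If the machine halts, some strategy has value $1$. Otherwise, every strategy has value at most $1/2$.*

Viewing $\mathbb C^D$ as $\mathbb R^{2D}$ preserves the value, so we take all strategies to be real. Index the projections by $i\in\{0\}\cup(\mathcal Q\times\mathcal A)$, with $P_0=I$. Let $m$ be the number of indices, and put $t_{ij}=\operatorname{tr}(P_iP_j)/D$.

**Lemma 5.2 (Rounding).** *Let $K_i$ be real symmetric $D_1\times D_1$ matrices, and let $\tilde\tau$ be a positive multiple of the trace. Suppose that, for all $i,j$,*
$$|\tilde\tau(K_iK_j)-t_{ij}|\le\eta,\qquad|\tilde\tau(K_i^p)-t_{ii}|\le\eta\quad(p=3,4).$$
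*If $\eta\le1/C$, there is a strategy $P'$ of dimension $D'\le D_1$ with $|\operatorname{tr}(P_i'P_j')/D'-t_{ij}|\le C\eta^{1/4}$. The constant $C$ depends only on $m$.*

*Proof.* We use the norm $\|X\|_{\tilde\tau}=\tilde\tau(X^\top X)^{1/2}$. Expanding squares gives
$$\|K_i^2-K_i\|_{\tilde\tau}^2\le4\eta,\qquad \Big\|\sum_oK_{v,o}-K_0\Big\|_{\tilde\tau}^2\le m^2\eta.$$
Let $\Pi_i$ be the spectral projection of $K_i$ for $(\frac12,\infty)$. Since $|\lambda-1_{\lambda>1/2}|\le2|\lambda^2-\lambda|$, we have $\|K_i-\Pi_i\|_{\tilde\tau}\le4\sqrt\eta$. Hence
$$\tilde\tau(\Pi_i\Pi_j)=t_{ij}+O(\sqrt\eta),\qquad\Big\|\sum_o\Pi_{v,o}-\Pi_0\Big\|_{\tilde\tau}=O(\sqrt\eta).$$
Let $D'=\operatorname{rank}\Pi_0$. Taking $i=j$ shows that
$$\tilde\tau=(1+O(\sqrt\eta))\operatorname{tr}/D',\qquad \sum_o\operatorname{rank}\Pi_{v,o}=(1+O(\sqrt\eta))D'.$$
Since $t_{0i}=t_{ii}$, we also have $\|(I-\Pi_0)\Pi_i\|_{\tilde\tau}^2=O(\sqrt\eta)$. Thus $\Pi_0\Pi_i\Pi_0$ is within $O(\eta^{1/4})$ of $\Pi_i$.

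Fix $v$ and work on the range of $\Pi_0$. Write $\Pi_0\Pi_{v,o}\Pi_0=V_oV_o^\top$, where $V_o$ is a contraction with $\operatorname{rank}\Pi_{v,o}$ columns. Make $V=[V_o]_o$ square by deleting columns or appending zero columns. This affects $O(\sqrt\eta)D'$ columns, so it changes each $V_oV_o^\top$ by $O(\eta^{1/4})$.

Take a polar decomposition $V=(VV^\top)^{1/2}Y$ with $Y=[Y_o]_o$ orthogonal. Then
$$\|V-Y\|_{\tilde\tau}\le\|VV^\top-I\|_{\tilde\tau}=O(\eta^{1/4}).$$
The projections $P'_{v,o}=Y_oY_o^\top$ sum to the identity of the range of $\Pi_0$ and lie within $O(\eta^{1/4})$ of $\Pi_{v,o}$. ∎

*Proof of Theorem 2.5(a) and (b).* Given a Turing machine, compute its game and take the batches $B^i$ of Proposition 4.2. Let $B^{ij}$ have the same inputs, with labels the averages of those of $B^i$ and $B^j$.

For (a), each $B^{ij}$ gives its own sequence, consisting of one block. For (b), concatenate all these blocks into one sequence. In both cases, let $\mathcal E$ contain the two runs of Proposition 3.2 for each sequence, with a tolerance $\eta$ chosen below. Let $\varepsilon$ be the accuracy that the proposition supplies.

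Suppose the machine halts. Take a strategy of value $1$, and let $\theta$ be its checkpoint from Proposition 4.2. Replacing the strategy by a direct sum of many copies makes $D$ as large as we like without changing $t_{ij}$. The terms $R_i$ have bounded rank and norm. So, with $\kappa=D/N=1/(2km)$,
$$\tau(H_{B^i}^p)=\kappa c^pt_{ii}+O(1/D),\qquad\tau(H_{B^i}H_{B^j})=\kappa c^2t_{ij}+O(1/D).$$

Let $\theta'$ be an $\varepsilon$-proxy of width $n'$. For any network, the loss Hessian is affine in the labels. Hence
$$\tau'(H'_{B^i}H'_{B^j})=2\tau'(H'^{\,2}_{B^{ij}})-\tfrac12\tau'(H'^{\,2}_{B^i})-\tfrac12\tau'(H'^{\,2}_{B^j}),$$
and likewise for $\theta$. For large $D$, Proposition 3.2 therefore shows that $K_i=H'_{B^i}/c$ and $\tilde\tau=\tau'/\kappa$ satisfy the hypotheses of Lemma 5.2 with tolerance $4\eta/(\kappa c^4)$. Choosing $\eta$ small enough, computably from $m$, we obtain:

> **(★)** For all large $D$, every $\varepsilon$-proxy of $\theta$ on $\mathcal E$ of width $n'$ yields a strategy of value at least $3/4$ and dimension at most $(kn')^2+2kn'$.

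The numbers $J$ and $\varepsilon$ were computed from the machine alone. If $F$ existed, we could compute a dimension bound within which the game has a strategy of value at least $3/4$ whenever the machine halts. If the machine does not halt, there is no such strategy in any dimension.

Existence of such a strategy in a given dimension is a first-order sentence over the reals, which is decidable by Tarski's theorem. We would thus decide the halting problem, a contradiction. ∎

### 5.2 Extension to a fixed accuracy

The accuracy used above is very small. To remove this feature, we append a *probe* to a run: $S$ steps on a single example $(x,y)$ at the unstable rate $\Gamma_0=300M'^2$.

**Lemma 5.3 (Probes magnify residuals).** *There are $\delta_1,\varepsilon_1\in(0,\frac1{10}]$, computable from $M'$, with the following property. Let $\theta$ be $M'$-regular at $x$, and let $y\in[\frac16,1]$. Start a probe from a point $\vartheta_0$ with $|\vartheta_0-\theta^\uparrow|\le\delta_1$, and write $r_t=f_x(\vartheta_t)-y$.*

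*(i) If $r_t^2/2\le\varepsilon_1$ for all $t\le S$, then $|r_0|\le2^{-S}$.*

*(ii) If $|r_0|$ is small enough in terms of $S$ and $M'$, then $r_t^2/2\le\varepsilon_1/2$ for all $t\le S$.*

*Proof.* By the mean value theorem, for some $\bar\vartheta_t$ between $\vartheta_t$ and $\vartheta_{t+1}$,
$$r_{t+1}=r_t\big(1-\Gamma_0\langle\nabla f_x(\bar\vartheta_t),\nabla f_x(\vartheta_t)\rangle\big).$$
Near $\theta^\uparrow$, Lemma 3.1(ii) bounds both $|r_{t+1}|$ and the step length by $C|r_t|$. This gives (ii).

For (i), take $\delta_1,\varepsilon_1$ so small that the hypothesis at $t=0$ forces $f_x(\theta^\uparrow)\ge\frac18$. Then
$$\|\nabla f_x(\theta^\uparrow)\|\ge\|\phi(h)\|_2\ge1/(8M').$$
By Lemma 3.1(ii), after decreasing $\delta_1$, any two gradients in the ball of radius $2\delta_1$ about $\theta^\uparrow$ have inner product at least $1/(100M'^2)$. Thus $|r_{t+1}|\ge2|r_t|$ for every step within this ball.

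If $\vartheta_0,\dots,\vartheta_t$ lie in the ball, then
$$|\vartheta_{t+1}-\vartheta_0|\le C\Gamma_0\sum_{t'\le t}|r_{t'}|\le2C\Gamma_0\sqrt{2\varepsilon_1}\le\delta_1$$
for small $\varepsilon_1$. So the probe never leaves the ball, and $|r_0|\le2^{-S}|r_S|\le2^{-S}$. ∎

**Lemma 5.4 (Concentration).** *Let $X=f_x(\theta_t)$, with $t\le3$, in a run applied to an $M'$-regular network. If an interval $\mathcal I$ satisfies $\mathbb P(X\in \mathcal I)\ge\frac12$, then*
$$\mathbb P\big(\operatorname{dist}(X,\mathcal I)>CN^{-\beta}\big)\le C/N,\qquad\beta=4^{-5}.$$

This is proved in Appendix B.

*Proof of Theorem 2.5(c).* Put $\varepsilon_0=\varepsilon_1/2$. For a halting machine, take $\mathcal E$, $\varepsilon$ and $\theta$ as in the proof of (a). By Lemma 3.1(ii), we may choose $\eta$ there so small that the following holds for every $M'$-regular network. In each run, with probability at least $0.9$, all iterates stay within $\delta_1$ of the widened network and all predictions at the inputs $x_j$ change by at most $1/30$.

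For each run of $\mathcal E$, each $t\le3$ and each $x_j$, let $y$ be a median of $f_{x_j}(\theta_t)$. Then $y\in[\frac16,1]$. Form a new run that copies the noise level and the first $t$ steps, and then probes $(x_j,y)$ for $S\ge5$ steps. Call the resulting sweep $\mathcal E_S$. Its labels depend on $\theta$, but its size does not.

By Lemmas 5.4 and 5.3(ii), if $D$ is large enough given $S$, then in each new run all probe losses of $\theta$ are at most $\varepsilon_0$ with probability at least $0.8$. Let $\theta'$ be an $\varepsilon_0$-proxy on $\mathcal E_S$. By Lemma 5.3(i), for each probe,
$$\mathbb P\Big(|f_{x_j}(\theta_t')-y|\le2^{-S}\ \text{ and }\ |\theta_t'-\theta'^{\uparrow}|\le\delta_1\Big)\ge0.8-\varepsilon_0-0.1\ge\tfrac12. \tag{7}$$

We first deduce that the proxy is wide. Apply (7) to a noisy run at $t=0$. On that event the prediction is at least $\frac18$, so $\|\phi(h)\|_2\ge1/(8M'+8)$. Conditionally on the noise in $u$ and $W$, the prediction is Gaussian with standard deviation $\sigma\|\phi(h)\|_2/\sqrt{N'}$. Bounding its density gives $\frac12\le C2^{-S}\sqrt{N'}/\sigma$, that is,
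$$N'\ge\sigma^24^S/C .$$

Next, apply Lemma 5.4 to (7) and take a union bound. In each run of $\mathcal E$, with probability at least $1-CJ/N'$, all predictions of $\theta'$ are within $2^{-S}+CN'^{-\beta}$ of the corresponding medians. For large $D$, the same is true of $\theta$.

The losses in $\mathcal E$ are Lipschitz functions of these bounded predictions. So, for an $S$ computable from the machine, $\theta'$ is an $\varepsilon$-proxy on $\mathcal E$, and (★) applies. A computable bound in terms of the size of $\mathcal E_S$ would again decide the halting problem. ∎

## 6 Conclusions and limitations

Every checkpoint at μP scale has a narrow model on which its upscaling can be rehearsed. Without noise, a finite sweep applies the hidden matrix to few vectors, and the proxy can be small. With noise, the sweep also tests traces of products of noncommuting matrices, and the width needed to pass those tests has no computable bound. Any computable rule that guarantees matching loss curves must therefore use more about the checkpoint than its scale, for example how it was trained.

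The result has several limits.

- It is a worst-case statement. We construct the hard checkpoints and do not show that ordinary pretraining produces them. It does not contradict the limit theorem or the experiments of Ma et al.
- It concerns reproducing loss curves, which is more demanding than locating the best hyperparameters.
- The proxy must itself be at μP scale, although $M'$ can be any constant.
- Part (c) uses unstable learning rates.
- We treat tanh, squared loss and SGD, in the smallest MLP with a matrix-like weight.

## Appendix A. Related work

**Upscaling and hyperparameter transfer.** Copying and perturbing neurons goes back to Chen et al. (2015). The parametrization μP and its use for tuning are due to Yang and Hu (2020) and Yang et al. (2022). Definition 2.1 is modeled on the spectral condition of Yang, Simon and Bernstein (2023). Rigorous studies of transfer include Hayou (2025) and Wen et al. (2026). The algorithm studied here, and the fact that widening without noise leaves training unchanged, are from Ma et al. (2026). We know of no earlier treatment of the proxy width for noisy upscaling of an arbitrary checkpoint.

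**Width-independent compression.** The closest positive result is the dynamical lottery ticket theorem of Wang et al. (2025). Under an analyticity assumption, it compresses a layer of fixed-dimensional neurons to polylogarithmic width while preserving training. Wang, Wang and Ziyin (2026) obtain polylogarithmic width for the function computed by a deep analytic network. Our use of Carathéodory's theorem in Proposition 2.4 follows the first of these papers. Theorem 2.5 shows that, at μP scale, no computable analogue of these bounds holds for noisy upscaling.

**Uncomputable dimension bounds.** The source of undecidability is Ji et al. (2020). Goldbring and Hart (2020, Section 4) deduce that no computable matrix size suffices to approximate all noncommutative moments of degree four. That is the closest negative result. Our work is to show that a network which only imitates loss curves is forced to contain such matrices.

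**Borrowed techniques.** Lemma 5.2 is a variant of standard rounding arguments (Kim, Paulsen and Schafhauser, 2018), adapted to a trace without a normalized identity. Proposition 2.3 follows Alon's compactness argument for bounded-degree graphs (see Lovász, 2012, Chapter 19). Reading traces from random quadratic forms is the idea behind Hutchinson's (1989) estimator. The instability in Lemma 5.3 is the one that starts the catapult phase of Lewkowycz et al. (2020).

## Appendix B. Missing details from Sections 2 and 5

### B.1 Stability of training

We allow the two hidden layers to carry probability vectors $\mu$ and $\nu$ in place of uniform weights. Norms, inner products and the adjoint $W^*$ then refer to these. Unrolling the updates gives, at every input $x$,
$$\begin{aligned}
U_t&=U_0-\textstyle\sum_{s<t}\gamma_s\mathbb E_s\big[\tilde r_s(\tilde q_s\odot\phi'(U_s\tilde x))\tilde x^\top\big],\\
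a_t&=a_0-\textstyle\sum_{s<t}\gamma_s\mathbb E_s\big[\tilde r_s\phi(\tilde h_s)\big],\\
h_t&=W_0z_t-\textstyle\sum_{s<t}\gamma_s\mathbb E_s\big[\tilde r_s\langle\tilde z_s,z_t\rangle\tilde g_s\big],\\
q_t&=W_0^*g_t-\textstyle\sum_{s<t}\gamma_s\mathbb E_s\big[\tilde r_s\langle\tilde g_s,g_t\rangle\tilde z_s\big],\\
f_t&=\langle a_t,\phi(h_t)\rangle .
\end{aligned}\tag{8}$$
Here $z_t=\phi(U_tx)$ and $g_t=a_t\odot\phi'(h_t)$. The symbol $\mathbb E_s$ averages over $(\tilde x,\tilde y)\in B_s$, tildes denote evaluation at $\tilde x$, and $\tilde r_s=\tilde f_s-\tilde y$.

Suppose $\|W_0\|_{\rm op},\|a_0\|_4\le K$. Since $\phi$ and $\phi'$ are bounded, induction bounds $|f_t|$, $\|a_t\|_4$, $\|W_t\|_{\rm op}$, $\|q_t\|_2$ and $\|U_t-U_0\|_2$ by a constant depending on $K,T,\Gamma$.

**Lemma B.1.** *Suppose that primed quantities satisfy the definitions of $z$ and $g$ exactly, and that $\|a_t'\|_2\le K$. Suppose they satisfy (8), with the same data and initial weights, up to errors $\delta\le1$. Errors are measured in $L^1$ for $U,q$, in $L^2$ for $a,h$, and in absolute value for $f$. Then $|f_t-f_t'|\le C\delta^{4^{-T-1}}$ for $t\le T$.*

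*Proof.* Track the differences of these five quantities in the stated norms, and those of $z$, $\phi'(Ux)$ and $g$ in $L^2$, uniformly in $x$. Let $e\in[\delta,C]$ bound all differences before time $t$.

By Cauchy–Schwarz, the differences in $U_t$ and $a_t$ are $O(e)$. A bounded Lipschitz function turns an $L^1$ error $e$ into an $L^2$ error $O(e^{1/2})$. So the differences in $z_t$, $\phi'(U_tx)$, $h_t$ and $f_t$ are $O(e^{1/2})$. Next,
$$\|a_t\odot(\phi'(h_t)-\phi'(h_t'))\|_2\le C\|a_t\|_4\|h_t-h_t'\|_2^{1/2},$$
so the differences in $g_t$ and $q_t$ are $O(e^{1/4})$. Iterate for $t=0,\dots,T$. ∎

*Proof of Lemma 5.4.* The event $\mathcal G=\{\|\zeta_W\|_{\rm op}\le3,\ \|\zeta_a\|_4\le3\}$ has probability at least $1-C/N$. We may assume $N$ is large enough that $\mathcal G\cap\{X\in \mathcal I\}$ has probability at least $\frac14$.

The noise has covariance $I/N$. By Gaussian concentration, it lies within distance $N^{-1/4}$ of that set in the norm of (1), except with probability $4e^{-\sqrt N/4}$. For two noises in $\mathcal G$ at this distance, Lemma B.1 applies with $\delta=O(N^{-1/4})$ and $T=3$. ∎

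### B.2 Proof of Proposition 2.3

Allow a batch to be any probability measure on the compact set of examples, with the Wasserstein-1 metric. The runs of horizon $T$ then form a compact metric space, and shorter runs are prefixes of these. Each checkpoint defines a map from this space to laws of loss curves. We give the laws the Prokhorov metric induced by the maximum norm.

Fix $\eta>0$. With probability at least $1-\eta$, the norms $\|\zeta_U\|_2$, $\|\zeta_W\|_{\rm op}$ and $\|\zeta_a\|_4$ are at most $C/\eta$. On this event the loss curves are bounded, uniformly over checkpoints and runs. Since $\|U_t\|_2$ is bounded, the estimates in Lemma B.1 also show that the integrands in (8) are $\frac12$-Hölder in $(\tilde x,\tilde y)$, in the stated norms.

Hence, if two runs are at distance $\delta$ and use the same $\zeta$, one solves the recursion of the other up to errors $C_\eta\delta^{1/2}$. By Lemma B.1, the maps defined by all $M$-checkpoints are equicontinuous. Their values form a tight family of laws.

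By the Arzelà–Ascoli theorem, this set of maps is totally bounded. Choose finitely many checkpoints whose maps form an $\varepsilon/2$-net. Strassen's theorem turns Prokhorov closeness into the coupling of Definition 2.2. The largest width in the net bounds $n_*$. ∎

### B.3 Proof of Proposition 2.4

At zero noise, widening does not change the loss curves, so we may take $k=1$.

**Step 1: an exact proxy with unequal weights.** In each run, consider the pairs $(t,x)$ with $x$ an input of $B_t$. Add the pairs $(0,x)$ for all inputs. There are at most $2J$ pairs in total. Over these pairs, let
$$\mathcal V_1=\operatorname{span}\{z_t,\ W_0^*g_t\},\qquad\mathcal V_2=\operatorname{span}\{g_t,\ W_0z_t\}.$$
Both spaces have dimension at most $4J$.

By Carathéodory's theorem, there are probability vectors $\mu$ and $\nu$, each supported on at most $20J^2$ neurons, that preserve:

- the inner products on $\mathcal V_1$ and $\mathcal V_2$;
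- the values $f_t$ at the chosen pairs;
- the averages of $e^{a_0^2/M^2}$ and, at each input, of $e^{q_0^2/M^2}$.

Restriction to the supports gives isometries $R_1$ and $R_2$ on $\mathcal V_1$ and $\mathcal V_2$. Let $\tilde W=R_2\Pi_{\mathcal V_2}W_0R_1^{-1}$ on $R_1\mathcal V_1$, where $\Pi_{\mathcal V_2}$ is the orthogonal projection, and let $\tilde W=0$ on the orthogonal complement. Then
$$\|\tilde W\|_{\rm op}\le M,\qquad \tilde WR_1z_t=R_2W_0z_t,\qquad \tilde W^*R_2g_t=R_1W_0^*g_t.$$
So the restricted vectors solve (8) at the chosen pairs. The weighted network has the same loss curves and is $M$-regular on the inputs.

**Step 2: equal weights.** Given $n_0$, put $\delta_0=20J^2/n_0$, $\nu'_i=\lfloor n_0\nu_i\rfloor/n_0$ and $\omega=\nu'/\nu$. At each input $x$, let
$$e_x=\tilde W^*((\omega-1)\odot g_0),\qquad\text{so that}\qquad\|e_x\|_2\le C\delta_0^{1/4}.$$
Put $b=1+\sum_x|e_x|$ and $\delta=CJ\delta_0^{1/4}+\delta_0$, and assume $\delta\le\frac12$.

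Round each $(1-\delta)b_j\mu_j$ up to a multiple of $1/n_0$. The total is at most $(1-\delta)(1+\delta-\delta_0)+\delta_0\le1$. So there is a probability vector $\mu'\ge(1-\delta)b\mu$ with entries in $\frac1{n_0}\mathbb Z$. The ratio $\lambda=\mu/\mu'$ satisfies $\lambda\le2/b$ and $\|\lambda-1\|_{L^2(\mu)}\le2\sqrt\delta$.

Build an ordinary network of width $n_0$ as follows. Take $n_0\mu_j'$ copies of first-layer neuron $j$ and $n_0\nu_i'$ copies of second-layer neuron $i$, and join them with weight $\tilde W_{ij}/(n_0\mu_j')$. Fill the second layer with neurons whose weights are all zero. These stay zero during training.

This network has $\|W'\|_{\rm op}\le2M$ and $\|a'\|_\psi\le M$. Its initial backward signal is $\lambda\odot(q_0+e_x)$. By convexity,
$$e^{(\lambda q_0/2M)^2}-1\le\tfrac\lambda2\big(e^{q_0^2/M^2}-1\big),$$
so $\|\lambda\odot q_0\|_\psi\le2M$ under $\mu'$. Also $|\lambda e_x|\le2$ entrywise. The network is therefore $(2M+3)$-regular on the inputs, and $2M+3\le M'$.

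Its training obeys (8) with two changes: inner products are taken under $\mu'$ and $\nu'$, and $\tilde W^*g$ is replaced by $\lambda\odot\tilde W^*(\omega\odot g)$. We use the same formulas to define the values at neurons with $\nu_i'=0$. The norms $\|a'_t\|_{L^4(\nu)}$ remain bounded. By Hölder's inequality, the two changes are errors of size $O(\delta^{1/4})$ in the sense of Lemma B.1. The loss curves therefore agree to within $C\delta^{4^{-T-2}}$, which is at most $\varepsilon$ for some $n_0\le(2J/\varepsilon)^C$. ∎

## Appendix C. Missing details from Section 3: proof of Lemma 3.1

We write $\theta$ for $\theta^\uparrow$. For an operator $A$, let $\|A\|_{(p)}=\tau(|A|^p)^{1/p}$. These norms satisfy Hölder's inequality. An operator of rank at most $N$ has $\|A\|_{(p)}\le\|A\|_{\rm op}$, and $\|\operatorname{diag}b\|_{(p)}=\|b\|_p$.

**Part (i).** Each term of (4) has the form $\langle A_1\delta,b\odot A_2\delta\rangle$. Here $A_1,A_2$ are bounded maps from parameter space to $\mathbb R^N$, and $\|b\|_p\le C_p$. Thus $\|\nabla^2f_x\|_{(p)}\le C_p$. The operator $H_B$ is the average of $(f_x-y)\nabla^2f_x+\nabla f_x\otimes\nabla f_x$, which proves (i).

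**The linearized noise is spread over the neurons.** Let dots denote derivatives at $\theta$ in a direction $\xi$. Call $\xi$ *$Z$-spread* if $|\xi|\le Z$ and the vectors $\xi_u,\xi_a,\dot h,\dot q$ have $\|\cdot\|_6\le Z$ at every input under consideration. We claim that all $\xi_t$ are $C$-spread with probability at least $0.999$.

We have
$$\dot q=\xi_W^\top g+W^\top\big(\xi_a\odot\phi'(h)+a\odot\phi''(h)\odot\dot h\big).$$
By (i) and Hölder's inequality, for $\xi=\xi_t$ each of the four vectors has the form $A\zeta$ with $\|A\|_{(6)}\le C$. Its $i$-th coordinate is a centered Gaussian of variance $(AA^*)_{ii}$. By convexity,
$$\mathbb E\|A\zeta\|_6^6=\frac{15}N\sum_i\big((AA^*)_{ii}\big)^3\le15\,\tau\big((AA^*)^3\big)\le C.$$
Also, $\xi_t-\zeta$ is a polynomial in the Hessians, with no constant term, applied to $\zeta$. So $\mathbb E\|\xi_t-\zeta\|^2\le C$ by (2), and hence $\mathbb E|\xi_t|\le C$. Markov's inequality proves the claim.

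**Lemma C.1 (Gradient expansion).** *Fix a rational $\alpha\in[\frac12,1)$, and let $\Psi$ be $f_x$ or $L_{B_t}$. If $\xi$ is $Z$-spread, $\sigma^2\le s\le1$ and $|\rho|\le Zs$, then*
$$|\nabla^2\Psi(\theta)\xi|_*\le C,\qquad\big|\nabla \Psi(\theta+\sigma\xi+\rho)-\nabla \Psi(\theta)-\sigma\nabla^2\Psi(\theta)\xi\big|_*\le Cs^\alpha,$$
*where $C$ depends only on $M',Z,\alpha$.*

*Proof.* We begin with a product rule. Let $\chi\in\{\phi,\phi'\}$, and let
$$\hat v=v+\sigma\dot v+e,\qquad \hat b=b+\sigma\dot b+e_b,$$
where $\|\dot v\|_6,\|\dot b\|_6,\|b\|_\psi\le C$, $\|e\|_2\le Cs$ and $\|e_b\|_2\le Cs^\alpha$. Entrywise,
$$\begin{aligned}&\big|\hat b\chi(\hat v)-b\chi(v)-\sigma(\dot b\chi(v)+b\chi'(v)\dot v)\big|\\&\qquad\le C\big[|e_b|+|b|(\sigma^2\dot v^2+|e|\wedge1)+\sigma|\dot b|(\sigma|\dot v|+|e|\wedge1)\big].\end{aligned}$$
Hölder's inequality gives
$$\|b\odot(|e|\wedge1)\|_2\le\|b\|_{2/(1-\alpha)}\|e\|_2^\alpha,\qquad\sigma\|\dot b\odot(|e|\wedge1)\|_2\le\sigma\|\dot b\|_6\|e\|_2^{2/3}\le Cs.$$
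The terms containing $\sigma^2$ are $O(s)$ in $L^2$. So $\hat b\odot\chi(\hat v)$ has a first-order expansion with $L^2$ remainder $O(s^\alpha)$. When $\hat b=b=\mathbf 1$, the remainder is $O(s)$.

Now follow the forward and backward passes.

1. The product rule gives remainder $O(s)$ for $z$.
2. The operator norm bounds on $W$, $\xi_W$ and $\rho_W$ give remainder $O(s)$ for $h$.
3. The rule with $b=a$ gives remainder $O(s^\alpha)$ for $g$ and for $a\odot\phi(h)$, hence for $f_x$.
4. The operator norm bounds give the same for $q$.
5. The rule with $b=q$ gives the same for $q\odot\phi'(ux)$.

All first-order terms are bounded in $L^2$. The nuclear norm of $vw^\top/N$ is $\|v\|_2\|w\|_2$, so the expansions of $g$ and $z$ give that of $gz^\top/N$. This proves the lemma for $f_x$. Multiplying by the expansion of $f_x-y$ and averaging proves it for $L_{B_t}$. ∎

**Part (ii).** The first bound follows from the formula for $\nabla f_x$. The second is Lemma C.1 with $\sigma=0$, $\xi=0$, $s=|\rho|$ and $\alpha=\frac12$.

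**Part (iii).** Work on the event that all $\xi_t$ are $C$-spread, and choose $\alpha$ with $2\alpha^{T+1}\ge\frac32$. The matrix component of $G_{B_t}$ has rank at most the batch size, so $|G_{B_t}|_*\le C\sigma^2$.

Write $\theta_t=\theta+\sigma\xi_t+\rho_t$. Then $\rho_0=0$ and
$$\rho_{t+1}=\rho_t-\gamma\big(\nabla L_{B_t}(\theta_t)-\sigma H_{B_t}\xi_t\big).$$
By Lemma C.1 and induction, $|\rho_t|\le C\sigma^{2\alpha^t}$.

Apply the lemma once more, at the points $\theta+\lambda(\sigma\xi_t+\rho_t)$ for $\lambda\in[0,1]$. The gradient of $L_{B_t}$ there equals $\lambda\sigma H_{B_t}\xi_t$, up to an error $O(\sigma^{3/2})$ in $|\cdot|_*$. Pairing with $\sigma\xi_t+\rho_t$ and integrating over $\lambda$ gives
$$L_{B_t}(\theta_t)-L_{B_t}(\theta)=\tfrac{\sigma^2}2\langle\xi_t,H_{B_t}\xi_t\rangle+O(\sigma^{5/2}).\qquad∎$$
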